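# Wasserstein ABC for Model Selection with Dependent Data: Consistency at Every Tolerance Scale but One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) with the Wasserstein distance is known to select the true model among separated candidates when the observations are independent and the tolerance dominates the sampling error. We extend this result to stationary ergodic data in $\mathbb R^d$ and determine exactly which vanishing tolerances $\varepsilon_n$ guarantee it. Under separation and prior conditions of Schwartz type, selection is consistent when $n\varepsilon_n^d\to\infty$, with no moment or mixing condition on the data. It is also consistent when $n\varepsilon_n^d\to0$, provided the data have a logarithmic moment and a finite entropy rate. For every sequence such that $n\varepsilon_n^d$ has a finite positive limit point, we construct a problem satisfying all these conditions in which ABC selects the wrong model. Away from this scale we also identify the exponential rate of the ABC Bayes factor. For Markov models it is a difference of Donsker–Varadhan rates.

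## 1. Introduction

Bayesian model selection compares candidate models through their posterior probabilities. When the models can be simulated but their likelihoods cannot be evaluated, ABC replaces each marginal likelihood by the probability of simulating a dataset within a tolerance of the observed one. Measuring closeness through summary statistics can make the selection inconsistent (Robert et al., 2011). This motivates comparing whole empirical distributions, for instance in the Wasserstein distance (Bernton et al., 2019).

Grazian (2024, Theorem 3.1) gives a consistency theorem for the resulting procedure, ABC-Wass. It concerns i.i.d. observations and requires the tolerance to dominate the expected Wasserstein sampling error, uniformly over all candidates. On the real line this requires finite moments and, for nondegenerate data, $\varepsilon_n\gg n^{-1/2}$. Dependent data are left open there.

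We treat stationary ergodic data and candidates that may be dependent, nonparametric or without densities. The answer is not monotone in the tolerance.

| Vanishing tolerance | Behaviour of ABC-Wass |
|---|---|
| $\varepsilon_n\gg n^{-1/d}$ | consistent, with no moment or mixing condition on the data |
| $\varepsilon_n\asymp n^{-1/d}$ | can select a wrong model, with exponentially large odds |
| $\varepsilon_n\ll n^{-1/d}$ | consistent, given a logarithmic moment and a finite entropy rate |

The exceptional scale is the distance between neighbouring observations. At that scale, accepted datasets can contain fewer close pairs of points than an independent sample does. A wrong model that avoids close pairs is then accepted more often than the true one.

Section 2 fixes notation and reviews earlier work. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendices.

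## 2. Background

### 2.1 Notation and Setting

The data $y=(y_1,\dots,y_n)$ are the first $n$ terms of a stationary ergodic process in $\mathbb R^d$, with joint law $P_0^{(n)}$ and marginal $P_0$. The empirical measure $\hat\mu_y=n^{-1}\sum_i\delta_{y_i}$ converges weakly to $P_0$ almost surely. We write "whp" for "with probability tending to one under the law of the data".

The candidates $M_0,\dots,M_K$ have fixed positive prior probabilities $\pi(M_k)$. Model $M_k$ consists of laws $P^{(n)}_{k,\theta}$ on $(\mathbb R^d)^n$ and a prior $\pi_k$ on an arbitrary parameter space. Its prior predictive law, with $n$ suppressed, is
$$m_k=\int P^{(n)}_{k,\theta}\,\pi_k(d\theta).$$

All sets are Borel. A subset of $(\mathbb R^d)^n$ is *symmetric* if it is invariant under permutations of the $n$ points. We write $\operatorname{vol}$ for Lebesgue measure and $\mathrm{KL}$ for Kullback–Leibler divergence. The data processing inequality gives
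$$P(S)\log\{1/Q(S)\}\le \mathrm{KL}(P\|Q)+\log2. \tag{1}$$

### 2.2 Approximate Bayesian Computation

Marin et al. (2014) characterise the summaries that give consistent Bayes factors. For full data methods, Bernton et al. (2019) treat the limit $\varepsilon\to0$ at fixed $n$. They also prove posterior concentration for slowly decreasing tolerances, allowing dependence through an assumed concentration inequality. Frazier (2020) gives related results for other distances. Legramanti et al. (2025) obtain bounds through Rademacher complexity, including for $\beta$-mixing data, and Nguyen (2026) proves nonparametric rates for summaries of growing dimension. These concentration results keep the tolerance at or above the order of the sampling error.

Our assumptions follow the theory of exact posteriors. Consistency there comes from exponential tests together with a prior condition, due to Schwartz (1965) and generalised by Barron (1988) and Kleijn (2021).

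We also draw on rate-distortion theory. An acceptance probability is the probability of a distortion ball (Dembo and Kontoyiannis, 2002), and the best law for covering a source is generally not the source itself. Varshney and Goyal (2007) and Koliander et al. (2017) study coding problems for unordered data.

## 3. Approximate Bayesian Computation for Model Selection

### 3.1 ABC-MC with the Wasserstein Distance

Fix $p\in[1,\infty)$ and put $\|x\|=(n^{-1}\sum_i|x_i|^p)^{1/p}$, where $|\cdot|$ is the Euclidean norm. Then $\mathcal W_p(\hat\mu_y,\hat\mu_z)=\min_\sigma\|y-\sigma z\|$, the minimum being over permutations. For a deterministic tolerance $\varepsilon_n>0$, let
$$B(y)=\{z:\mathcal W_p(\hat\mu_y,\hat\mu_z)\le\varepsilon_n\},\qquad N_k=m_k(B(y)).$$
ABC-Wass draws a model, a parameter and a dataset $z$, and accepts when $z\in B(y)$. Its target is
$$\pi_{\varepsilon_n}(M_k\mid y)=\frac{\pi(M_k)N_k}{\sum_j\pi(M_j)N_j}.$$
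In all the results below the denominator is positive whp.

### 3.2 Theoretical justification

**Theorem 1 (Model Selection Consistency).** *Assume:*

- **(B1)** *(Separation) For each $k\ne0$ there are a weak neighbourhood $U$ of $P_0$ and $c>0$ such that $m_k\{z:\hat\mu_z\in U\}\le e^{-cn}$ for large $n$.*
- **(B2)** *(Prior Positivity) If $m_0(S_n)\le e^{-cn}$ for some $c>0$ and all large $n$, then $P_0^{(n)}(S_n)\to0$.*

*Let $\varepsilon_n\to0$. Suppose that either* **(a)** *$n\varepsilon_n^d\to\infty$, or* **(b)** *$n\varepsilon_n^d\to0$ and the following holds:*

- **(B3)** *(Finite Entropy Rate) $\mathbb E\log(1+|y_1|)<\infty$, and the laws $P_0^{(n)}$ have densities whose differential entropies $h_n$ satisfy $\inf_nh_n/n>-\infty$.*

*Then there is $c>0$ such that $\pi_{\varepsilon_n}(M_0\mid y)\ge1-e^{-cn}$ whp.*

The proof is in Appendix A. Assumption (B1) says that wrong models rarely reproduce the marginal of the data. For i.i.d. models it follows from Grazian's assumptions (Section 4.1). Assumption (B3) concerns only the data and imposes no mixing rate.

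Assumption (B2) is the Barron–Kleijn prior condition. It holds if the prior has an atom at the true law. It also holds under Schwartz's condition that, for every $\eta>0$,
$$\pi_0\{\theta:\limsup_n n^{-1}\mathrm{KL}(P_0^{(n)}\|P^{(n)}_{0,\theta})<\eta\}>0.$$
Indeed, on some set of positive prior mass the divergence is at most $\eta n$ for all $n\ge n_0$. The mixture $m'$ over that set satisfies $m'\le Cm_0$ and, by convexity, $\mathrm{KL}(P_0^{(n)}\|m')\le\eta n$. Then (1) gives $\limsup P_0^{(n)}(S_n)\le\eta/c$.

The gap between (a) and (b) cannot be closed.

**Theorem 2 (Failure at the Critical Scale).** *Let $d\ge1$ and $p\in[1,\infty)$, and suppose that $n\varepsilon_n^d\to s_*\in(0,\infty)$ along an infinite set $\mathcal N$ of integers. There are two models, each consisting of a single process, such that:*

- *$M_0$ is the law of the data, which are i.i.d. and uniform on a cube;*
- *$M_1$ is a bounded stationary ergodic process with a different marginal;*
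- *(B1)–(B3) hold, but for some $c>0$ we have $\pi_{\varepsilon_n}(M_0\mid y)\le e^{-cn}$ whp along $\mathcal N$.*

The proof is in Appendix B. Applying the two theorems along subsequences gives the following characterisation.

**Corollary.** *A sequence $\varepsilon_n\to0$ makes ABC-Wass consistent in every problem satisfying (B1)–(B3) if and only if $|\log(n\varepsilon_n^d)|\to\infty$.*

The last theorem does not assume that any candidate is correct. Define two exponents in $[0,\infty]$ for each model:

- $I_k$ is the supremum of the $a\ge0$ such that $m_k\{z:\hat\mu_z\in U\}\le e^{-an}$ for some weak neighbourhood $U$ of $P_0$ and all large $n$.
- $J_k$ is the infimum of the $a>0$ such that $P_0^{(n)}(S_n)\to0$ for all symmetric sets with $m_k(S_n)\le e^{-an}$ for large $n$.

Since $\hat\mu_y\in U$ whp, we have $I_k\le J_k$.

**Theorem 3 (Bayes Factors under Misspecification).**

*(i) Let $\varepsilon_n\to0$ and $J_j<\infty$. Under (a) or (b), for every $t<I_k-J_j$,*
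$$N_j>0\quad\text{and}\quad N_k\le e^{-tn}N_j\qquad\text{whp}.$$
*Without (a) or (b), the same holds for every $t<I_k-J_j-d\log5$.*

*(ii) Assume (B3). If $M_k$ is a single i.i.d. law with marginal $Q$, then $I_k=J_k=\mathrm{KL}(P_0\|Q)$.*

*(iii) Assume (B3) and that the data lie in $[0,1]^d$. Let $M_k$ consist of stationary Markov chains with transition densities $q_\theta(x,x')$ that are positive and jointly continuous on $\Theta\times[0,1]^{2d}$. Let $\Theta$ be a compact metric space on which $\pi_k$ has full support. Then*
$$I_k=J_k=\inf_{\theta}\ \sup_{u}\int\log\frac{u(x)}{\int q_\theta(x,x')u(x')\,dx'}\,P_0(dx),$$
*where $u$ ranges over positive continuous functions.*

Part (i) is proved in Appendix A and the rest in Appendix C. For two models as in (ii) or (iii) with finite exponents, it follows under (a) or (b) that
$$n^{-1}\log(N_k/N_j)\to I_j-I_k\quad\text{in probability}.$$
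This limit is the same on both sides of the critical scale, and it depends on the data process only through its marginal.

## 4. Examples

### 4.1 Independent Observations

Grazian's Assumption (A1) keeps the wrong models at positive $\mathcal W_p$-distance from $P_0$. Assumption (A4) requires $\Delta_n=o(\varepsilon_n)$, where $\Delta_n$ is the supremum of $\mathbb E_{z\sim Q^{\otimes n}}\mathcal W_p(\hat\mu_z,Q)$ over all candidate marginals $Q$.

Together these imply (B1). Suppose that marginals $Q_j$ of a wrong model converge weakly to $P_0$. For fixed $n$, couple $z^j\sim Q_j^{\otimes n}$ and $z\sim P_0^{\otimes n}$ so that $z^j\to z$ almost surely. Then
$$\mathcal W_p(Q_j,P_0)\le\mathcal W_p(Q_j,\hat\mu_{z^j})+\|z^j-z\|+\mathcal W_p(\hat\mu_z,P_0).$$
Each outer term is at most $3\Delta_n$ with probability at least $2/3$. Hence $\limsup_j\mathcal W_p(Q_j,P_0)\le6\Delta_n$, which contradicts (A1) for large $n$. The wrong marginals therefore avoid a set $\{Q:\max_i|Q\phi_i-P_0\phi_i|<2\delta\}$, defined by finitely many bounded Lipschitz functions $\phi_i$. Hoeffding's inequality gives (B1).

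In Grazian's univariate setting, $\Delta_n\ge cn^{-1/2}$ unless $P_0$ is a point mass. Case (a) alone thus widens the range of tolerances from $\varepsilon_n\gg n^{-1/2}$ to $\varepsilon_n\gg n^{-1}$. It also removes the moment conditions, and covers for example a true Cauchy model against the Gaussian family.

Grazian's prior assumption (A2) implies (B2) when it is read as an atom at the true parameter. Positive mass on neighbourhoods is not enough, even under (A1) and (A4). Take $p=1$, $\varepsilon_n=n^{-1/3}$ and i.i.d. $\mathrm U[0,1]$ data. Let $M_1$ be $\mathrm U[0,2]$, and let $M_0$ consist of the laws $\mathrm U[\theta,1+\theta]$ with $\pi_0([0,x])=\exp(1-x^{-12})$ for $0<x\le1$. Then whp $N_1\ge2^{-n-1}$. Under $M_0$ the distance is at least $n^{-1}\sum_i(\theta-y_i)_+$, so whp acceptance forces $\theta\le2n^{-1/6}$. Hence $N_0\le\exp(1-2^{-12}n^2)$, and $M_1$ is selected.

### 4.2 Time Series

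Assumption (B1) holds whenever the marginals of the wrong models avoid a weak neighbourhood of $P_0$ and averages of each bounded Lipschitz function concentrate exponentially, uniformly in $\theta$. By Gaussian concentration, the second requirement is met by stationary Gaussian models with uniformly bounded spectral densities.

The data may have long memory. By the Kolmogorov–Szegő formula, a real stationary Gaussian process satisfies (B3) if its spectral density has an integrable logarithm.

To compare models with equal marginals, one can apply the theorems in dimension $ld$ to non-overlapping blocks of length $l$, provided the block process is ergodic.

### 4.3 Misspecified Normal Models

Let the data be i.i.d. $N(0,1)$, and let the only candidates be $N(0,0.6^2)$ and $N(0.5,1)$. Their $\mathcal W_2$-distances from $P_0$ are $0.4$ and $0.5$. The corresponding divergences $\mathrm{KL}(P_0\|\cdot)$ are about $0.378$ and $0.125$.

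By Theorem 3, ABC-Wass selects the second candidate under (a) or (b). Selection of the Wasserstein-nearest model, which is the conclusion of Grazian's Theorem 3.2, can therefore fail when $\varepsilon_n\to0$. Bernton et al. (2019) obtain concentration on the Wasserstein-nearest parameter in a different regime, where the tolerance decreases to the minimal distance.

## 5. Conclusion

Consistency of ABC-Wass needs neither independence nor a tolerance above the sampling error. Under (B1)–(B3), the only vanishing tolerances that can fail are those of order $n^{-1/d}$ along a subsequence, and each of these does fail in some problem.

The results concern the ABC target and not the cost of sampling it. In regime (b) the acceptance probabilities are superexponentially small. Nested models that both contain the truth generally violate (B1) and are not treated. The wrong model in Theorem 2 is dependent, and we do not decide whether mixtures of i.i.d. laws can cause the same failure.

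## Appendix A: Proofs of Theorem 1 and Theorem 3(i)

Assumption (B1) gives $I_k>0$ for $k\ne0$, and (B2) gives $J_0=0$. It therefore suffices to prove Theorem 3(i).

Write $\varepsilon=\varepsilon_n$, $m=m_j$ and $D=\{x:\|x\|\le\varepsilon\}$, so that $B(y)=\bigcup_\sigma\sigma(y+D)$. Note that $z\in B(y)$ if and only if $y\in B(z)$.

Fix real numbers $a<I_k$ and $a'>J_j$. Choose a weak neighbourhood $U$ of $P_0$ such that the restriction $\nu$ of $m_k$ to $\{z:\hat\mu_z\in U\}$ has mass at most $e^{-an}$ for large $n$. We are free to shrink $U$. Since $\mathcal W_p$ dominates the bounded Lipschitz metric and $\varepsilon\to0$, we have $N_k=\nu(B(y))$ whp.

### A.1 Arbitrary tolerances and case (a)

We use a covering argument from kernel regression (Devroye and Wagner, 1980). Suppose that, whenever $\hat\mu_z\in U$, the set $B(z)$ can be partitioned into at most $L$ pieces of $\mathcal W_p$-diameter at most $\varepsilon$. If $y$ lies in a piece $A$, then $m(B(y))\ge m(A)$. The set $\{y:m(B(y))=0\}$ is $m$-null by separability. Hence
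$$\int\frac{\nu(B(y))}{m(B(y))}\,m(dy)=\int\nu(dz)\int_{B(z)}\frac{m(dy)}{m(B(y))}\le Le^{-an}.$$
The integrand on the left is symmetric in $y$. Markov's inequality and the definition of $J_j$ give, whp,
$$N_j>0,\qquad N_k\le Le^{(a'-a)n}N_j. \tag{2}$$

The ball $D$ is covered by $5^{nd}$ balls of radius $\varepsilon/2$ in the same norm. Translating these by $z$ and taking their orbits under permutations shows that $L=5^{nd}$ is always possible. This proves the assertion for arbitrary tolerances.

Now assume (a). Fix $\eta\in(0,1/4)$ and a bounded open cube $\Lambda$ with $P_0(\Lambda)>1-\eta$. Shrink $U$ so that $Q(\Lambda)>1-\eta$ for all $Q\in U$. Divide $\mathbb R^d$ into cells of side $\varepsilon/\sqrt d$. Two samples with the same cell counts are within $\mathcal W_p$-distance $\varepsilon$, so it suffices to bound the number of count vectors of samples $y\in B(z)$.

Relabel $y$ so that $\|y-z\|\le\varepsilon$. Then $\sum_i|y_i-z_i|\le n\varepsilon$. Call $i$ *exceptional* if $z_i\notin\Lambda$ or $|y_i-z_i|>1$. For large $n$ there are at most $2\eta n$ exceptional indices, so there are at most $(e/2\eta)^{2\eta n}$ choices for their set.

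The other points $y_i$ lie in a fixed family of $l_n=O(\varepsilon^{-d})=o(n)$ cells. They have at most $\binom{n+l_n}{l_n}=e^{o(n)}$ possible count vectors.

For exceptional $i$, let $v_i\in\mathbb Z^d$ be the offset from the cell of $z_i$ to that of $y_i$. Then $|v_i|_1\le d|y_i-z_i|/\varepsilon+d$, so $\sum_i|v_i|_1\le2dn$. The number of possible lists of offsets is at most
$$e^{2d\eta n}\Big(\sum_{v\in\mathbb Z}e^{-\eta|v|}\Big)^{2d\eta n}\le(3e/\eta)^{2d\eta n}.$$
Thus we may take $\log L\le C_d\,\eta\log(1/\eta)\,n+o(n)$. Since $\eta$, $a$ and $a'$ are arbitrary, (2) proves case (a). ∎

### A.2 Two lemmas for case (b)

Assume (B3). Let $f$ be the density of $P_0$, let $H=h_1$, and let $\rho(x)\propto(1+|x|)^{-d-1}$ be a probability density. By (B3), $\log\rho$ is $P_0$-integrable and $\mathrm{KL}(P_0\|\rho)=-H-P_0\log\rho$ is finite. In particular $H$ is finite and $\log f$ is $P_0$-integrable.

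The first lemma transfers exponentially rare symmetric events from independent samples to the data. It uses the standard approximation of divergence rates by quantisation (Gray, 2011).

**Lemma A.1.** *Let $\eta>0$ and let the sets $S_n$ be symmetric. If $P_0^{\otimes n}(S_n)\le e^{-\eta n}$ for large $n$, or if $\operatorname{vol}S_n\le e^{n(H-\eta)}$ for large $n$, then $P_0^{(n)}(S_n)\to0$.*

*Proof.* By the ergodic theorem, $\prod_if(y_i)\le e^{-n(H-\eta/2)}$ whp. Intersecting $S_n$ with this symmetric event reduces the second hypothesis to the first, with $\eta/2$ in place of $\eta$.

Put $\mathcal K_n=\mathrm{KL}(P_0^{(n)}\|P_0^{\otimes n})=nH-h_n$ and $\mathcal K_*=\sup_n\mathcal K_n/n<\infty$. For a finite partition of $\mathbb R^d$, let $\mathcal K_n'$ be the corresponding divergence between the laws of the sequences of cell labels. For fixed $l$, $\mathcal K_l'$ increases to $\mathcal K_l$ along refining partitions that generate the Borel sets. Given $\delta>0$, we can therefore fix $l$ and a partition with $\mathcal K_l'/l>\mathcal K_*-\delta$. Subadditivity of Shannon entropy gives $\mathcal K_n'\ge\lfloor n/l\rfloor\mathcal K_l'$.

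Let $G_n$ be the law obtained by drawing the labels as under $P_0^{(n)}$, and then drawing the points independently from $P_0$ conditioned on their cells. By the chain rule,
$$\mathrm{KL}(P_0^{(n)}\|G_n)=\mathcal K_n-\mathcal K_n'\le\delta n+O(1).$$

Call a count vector *typical* if its $P_0^{\otimes n}$-probability is at least $e^{-\eta n/2}$. By the ergodic theorem and Stirling's formula, the counts of $y$ are typical whp. Let $S_n'$ be the part of $S_n$ with typical counts.

Given the labels, $S_n'$ has the same probability under $G_n$ as under $P_0^{\otimes n}$. By symmetry this probability depends only on the counts, so it is at most $e^{\eta n/2}P_0^{\otimes n}(S_n)$. Hence $G_n(S_n')\le e^{-\eta n/2}$. By (1), $\limsup P_0^{(n)}(S_n')\le2\delta/\eta$, and $\delta$ is arbitrary. ∎

The second lemma finds a point around which a set nearly fills a ball of the full radius $\varepsilon$, on the exponential scale. Passing to radius $\varepsilon/2$ would lose a factor $2^{nd}$. The proof uses the blowing-up idea of Ahlswede et al. (1976).

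**Lemma A.2.** *For every $\tau>0$ there are $R,c>0$ such that the following holds for large $n$. If $b$ is a translate of $[0,R\varepsilon]^{nd}$ and $A\subset b$ satisfies $\operatorname{vol}A\ge e^{-cn}\operatorname{vol}b$, then some $y\in A$ satisfies*
$$\operatorname{vol}(A\cap(y+D))\ge e^{-\tau n}\operatorname{vol}D.$$

*Proof.* By scaling and translation, take $\varepsilon=1$ and $b=[0,R]^{nd}$. Set
$$\gamma=\min\{\tfrac12,\tfrac{\tau}{6d}\},\qquad R=2/\gamma^2,\qquad\beta=\{\gamma/(R\sqrt d)\}^p,\qquad c=\min\{\beta^2/3,\gamma/2\}.$$
Let $X$ be uniform on $b$. Passing to a subset, assume that $A$ is compact and $\Pr(X\in A)\ge e^{-cn}/2$.

*Most points are close to $A$.* Let $h(x)$ be the least number of the $n$ points of $x$ that must be changed to reach $A$, and put $\bar h=\mathbb Eh(X)$. McDiarmid's bounded differences inequality gives
$$\Pr(X\in A)\Pr(h(X)>\beta n)\le e^{-2\bar h^2/n}\,e^{-2(\beta n-\bar h)_+^2/n}\le e^{-\beta^2n}.$$
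So $\Pr(h(X)>\beta n)\le2e^{-2cn}$. If $x\in b$ and $h(x)\le\beta n$, then $\|x-y\|\le\beta^{1/p}R\sqrt d=\gamma$ for some $y\in A$.

*A reflected step.* Let $F:\mathbb R^{nd}\to b$ apply the map $t\mapsto\operatorname{dist}(t,2R\mathbb Z)$ to each real coordinate. Let $\xi$ be uniform on $(1-\gamma)D$ and independent of $X$, and put $Z=F(X+\xi)$.

Then $Z$ is uniform on $b$. To see this, let $\varsigma$ be a vector of independent random signs acting coordinatewise. We have $Z=F(\varsigma X+\varsigma\xi)$, where $\varsigma X$ is uniform modulo $2R$ and independent of $\varsigma\xi$.

Since $F$ fixes $b$ and is 1-Lipschitz in each coordinate, $Z\in X+(1-\gamma)D$. Let $q(x)$ be the number of tiles $b+Rv$, $v\in\mathbb Z^{nd}$, that meet $x+D$. The map $F$ sends each tile isometrically onto $b$. So, given $X=x$, the density of $Z$ is at most $q(x)/\operatorname{vol}((1-\gamma)D)$.

Summing over tiles gives $\mathbb Eq(X)=\operatorname{vol}(b+D)/\operatorname{vol}b$. Every $w\in b+D$ satisfies $\sum_{j=1}^{nd}\operatorname{dist}(w_j,[0,R])\le dn$. Therefore
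$$\mathbb Eq(X)\le e^{\gamma dn}\Big(R^{-1}\int_{\mathbb R}e^{-\gamma\operatorname{dist}(t,[0,R])}dt\Big)^{nd}=e^{\gamma dn}(1+\gamma)^{nd}\le e^{2\gamma dn}.$$
Hence $\Pr(q(X)>e^{3\gamma dn})\le e^{-2cn}$.

*Conclusion.* For large $n$,
$$\Pr\big(Z\in A,\ h(X)\le\beta n,\ q(X)\le e^{3\gamma dn}\big)\ge\tfrac12e^{-cn}-3e^{-2cn}\ge e^{-\gamma n}.$$
So some $x$ with $h(x)\le\beta n$ and $q(x)\le e^{3\gamma dn}$ has $\Pr(Z\in A\mid X=x)\ge e^{-\gamma n}$. For this $x$,
$$\operatorname{vol}\big(A\cap(x+(1-\gamma)D)\big)\ge e^{-\gamma n-3\gamma dn}(1-\gamma)^{nd}\operatorname{vol}D\ge e^{-6\gamma dn}\operatorname{vol}D.$$
Choose $y\in A$ with $\|x-y\|\le\gamma$. Then $y+D$ contains $x+(1-\gamma)D$. ∎

### A.3 Case (b)

Put $V_n=n!\,e^{-nH}\operatorname{vol}D$. It suffices to show that, for each $\tau>0$, whp
$$\nu(B(y))\le e^{(\tau-a)n}V_n\qquad\text{and}\qquad m(B(y))\ge e^{-(a'+2\tau)n}V_n. \tag{3}$$

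**Upper bound.** By Fubini's theorem,
$$\int\nu(B(y))\,dy=\int\operatorname{vol}B(z)\,\nu(dz)\le e^{-an}n!\operatorname{vol}D.$$
So the first inequality in (3) fails on a symmetric set of volume at most $e^{n(H-\tau)}$, and Lemma A.1 applies.

**Lower bound.** Take $R,c$ from Lemma A.2 and put $\eta=\min\{c/3,\tau/4\}$. The variational formula for $\mathrm{KL}(P_0\|\rho)$ gives a bounded Lipschitz $\psi$ such that the density $\varphi\propto e^\psi\rho$ satisfies $P_0\log\varphi>-H-\eta$. Here $\varphi$ is bounded and $\log\varphi$ is Lipschitz. The symmetric set
$$T_n=\Big\{x:\prod_i\varphi(x_i)\ge e^{-n(H+\eta)}\Big\}$$
has volume at most $e^{n(H+\eta)}$, and it contains $y$ whp by the ergodic theorem.

Divide $\mathbb R^d$ into cells of side $R\varepsilon$, and call a product of $n$ cells a *box*. For large $n$, $\prod_i\varphi(x_i)\ge e^{-n(H+2\eta)}$ throughout every box meeting $T_n$. These boxes therefore have total volume at most $e^{n(H+2\eta)}$.

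Let $s(x)$ be the product of the factorials of the cell counts of $x$. The box containing $x$ has $n!/s(x)$ distinct images under permutations. We have
$$s(x)=\prod_i\big(1+\#\{i'<i:x_{i'}\text{ is in the cell of }x_i\}\big).$$
Integrating out $x_n,x_{n-1},\dots$ in turn, and using $n\varepsilon^d\to0$,
$$\int s(x)\prod_i\varphi(x_i)\,dx\le\{1+n\|\varphi\|_\infty(R\varepsilon)^d\}^n=e^{o(n)}.$$
Thus $\{x\in T_n:s(x)>e^{3\eta n}\}$ has volume at most $e^{n(H-\eta)}$ for large $n$. By Lemma A.1, $s(y)\le e^{3\eta n}$ whp.

Replace $m$ by its average over permutations, which does not change the mass of symmetric sets. Let $g$ be a symmetric density of its absolutely continuous part. Its singular part is carried by a symmetric Lebesgue-null set, which $y$ avoids almost surely. Off that null set, $\{x\in T_n:g(x)<e^{-n(H+a'+\eta)}\}$ has $m$-mass at most $e^{-a'n}$. Since $a'>J_j$, we get $g(y)\ge e^{-n(H+a'+\eta)}$ whp.

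It remains to show that whp $y$ avoids the symmetric set
$$S_n=\big\{x\in T_n:\ s(x)\le e^{3\eta n},\ g(x)\ge e^{-n(H+a'+\eta)},\ m(B(x))<e^{-(a'+2\tau)n}V_n\big\}.$$
Suppose that $n$ is large and $\operatorname{vol}S_n>e^{n(H-\eta)}$. Then $S_n$ fills a fraction at least $e^{-3\eta n}\ge e^{-cn}$ of some box $b$. Lemma A.2 gives $x\in S_n\cap b$ with $\operatorname{vol}(S_n\cap b\cap(x+D))\ge e^{-\tau n}\operatorname{vol}D$.

The symmetric set $S_n\cap B(x)$ has at least this volume in each of the $n!/s(x)$ images of $b$. Hence
$$m(B(x))\ge e^{-n(H+a'+\eta)}\,n!\,e^{-3\eta n}e^{-\tau n}\operatorname{vol}D\ge e^{-(a'+2\tau)n}V_n,$$
which contradicts $x\in S_n$. So $\operatorname{vol}S_n\le e^{n(H-\eta)}$ for large $n$, and Lemma A.1 completes the proof of (3). ∎

## Appendix B: Proof of Theorem 2

Limits are taken along $\mathcal N$. Until the last step we work in rescaled units. The data are i.i.d. uniform on a cube $\Lambda_n$ with $n/\operatorname{vol}\Lambda_n\to s$, and the tolerance is $t^{1/p}$. The intensity $s>0$ will be small, and $t=t(s)$ is chosen in step (iv). The constants $C,c>0$ do not depend on $s$.

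**(i) A two-point calculation.** Let $\kappa(x)=e^{-|x|^p}/\kappa_0$ be a probability density on $\mathbb R^d$. For $x,z\in(\mathbb R^d)^2$ define
$$w(x,z)=\max\{\kappa(z_1-x_1)\kappa(z_2-x_2),\ \kappa(z_1-x_2)\kappa(z_2-x_1)\},$$
$$u(x)=\int w(x,z)\,dz,\qquad\chi(z)=\int\frac{w(x,z)}{u(x)}\,dx.$$
The function $\chi$ is the analogue of the one in the optimality condition for rate-distortion (Blahut, 1972).

If $x_1\ne x_2$, then $w(x,\cdot)$ is the maximum of two different probability densities, so $u(x)>1$. Hence
$$\chi(0,0)=\int\frac{\kappa(x_1)\kappa(x_2)}{u(x)}\,dx<1.$$
The function $\chi$ is continuous by dominated convergence, and it is invariant under simultaneous translation of its arguments. We can therefore fix a grid of side $b>0$ and numbers $0<\alpha<\alpha'<\alpha''<1$ such that $\chi(z)\le\alpha$ whenever $z_1,z_2$ share a cell.

Let $\psi(x)$ be the probability that $z_1,z_2$ share a cell under the density $w(x,\cdot)/u(x)$. Summing over cells and translating gives
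$$\int_{[0,b)^d\times\mathbb R^d}\psi(x)\,dx=\int_{[0,b)^{2d}}\chi(z)\,dz\le\alpha b^{2d}. \tag{4}$$

For a sample $z$, let $\Gamma(z)$ be $n$ minus the number of occupied cells. Put
$$G_n=\{z:\Gamma(z)\le\alpha'sb^dn/2\}.$$
We show that $G_n$ fills much more of $B(y)$ than of the whole sample space.

**(ii) Geometry of the data.** Put $R=s^{-1/(4d)}$, and join $i\ne j$ when $|y_i-y_j|\le R$. Call a component of size two a *pair*. Call an index *crowded* if its component has size at least three.

Let $T$ be the number of ordered triples $(i,j,k)$ of distinct indices with $j$ adjacent to $i$ and $k$. For large $n$, $\mathbb ET\le Cn(sR^d)^2=Cs^{3/2}n$. Also $\operatorname{Var}T=O(n)$ for fixed $s$. Indeed, disjoint triples are independent, while two overlapping triples form a connected graph on $v\le5$ indices, which occurs with probability $O(n^{1-v})$. Therefore, after increasing $C$,
$$T\le Cs^{3/2}n\quad\text{whp}. \tag{5}$$
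Every edge between crowded indices lies in at least two of these triples, and each triple uses two edges. So the degrees of the crowded indices sum to at most $2T$.

Let $g$ be a bounded symmetric function of two points that is invariant under simultaneous translations by $b\mathbb Z^d$. Let $v(x)$ be the volume of the union of the $R$-balls around $x_1$ and $x_2$. Then, in probability,
$$\frac1n\sum_{\text{pairs }\{i,j\}}g(y_i,y_j)\to\frac{s}{2b^d}\int_{[0,b)^d\times\mathbb R^d}g(x)\,1\{|x_1-x_2|\le R\}\,e^{-sv(x)}\,dx. \tag{6}$$
The means converge because two adjacent points away from the boundary form a pair with probability $(1-v(x)/\operatorname{vol}\Lambda_n)^{n-2}$. Distinct pairs are more than $R$ apart, so moving one observation creates or destroys a bounded number of pairs. By the Efron–Stein inequality, the left side of (6) has variance $O(1/n)$.

**(iii) An upper bound for the volume of $B(y)$.** Let $r$ be the number of pairs, and put
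$$W(z)=\prod_{\text{pairs }\{i,j\}}w\big((y_i,y_j),(z_i,z_j)\big)\prod_{\text{other }i}\kappa(z_i-y_i),\qquad Z=\int W(z)\,dz.$$
The cost $\mathcal C(z)=-\log(\kappa_0^nW(z))$ is the minimum of $\sum_i|y_i-z_{\sigma(i)}|^p$ over the $2^r$ permutations that only swap indices within pairs.

If $z\in B(y)$, then at least $2^r$ permutations $\sigma$ satisfy $\mathcal C(\sigma z)\le nt$. So $\sum_\sigma W(\sigma z)\ge2^r\kappa_0^{-n}e^{-nt}$ on $B(y)$. Integrating gives
$$\operatorname{vol}B(y)\le n!\,2^{-r}Z\kappa_0^ne^{nt}. \tag{7}$$

**(iv) A lower bound inside $G_n$.** Take $s$ so small that $R/3>b\sqrt d$ and $\int_{|x|>R/3}\kappa\le s^2$. Let $E$ be the set of $z$ that satisfy $|z_i-y_i|\le R/3$ for all $i$, after swaps within some of the pairs.

Restriction to $E$ removes a fraction at most $4s^2$ of the mass of each factor of $W$. So $\int_EW\ge(1-4s^2)^nZ$. Let $\lambda$ be the law with density proportional to $W1_E$. Under $\lambda$, the pairs and the remaining individual points are independent.

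The cost $\mathcal C$ is then a sum of independent terms bounded by $2(R/3)^p$. Its mean is a constant times $n$ plus a sum of the form in (6). Hence $\mathcal C/n$ converges to a constant $t_0(s)\ge0$, in probability jointly over $y$ and $z\sim\lambda$. Set $t=t_0(s)+s^2$.

On $E$, points $z_i$ belonging to different components are more than $R/3$ apart, so they lie in different cells. Thus $\Gamma$ is at most $2T$ plus the number of pairs whose two points share a cell. Under $\lambda$, the pair $\{i,j\}$ shares a cell with probability at most $\psi(y_i,y_j)/(1-4s^2)$. By (4)–(6) and Chebyshev's inequality,
$$\frac\Gamma n\le\frac{\alpha sb^d}{2(1-4s^2)}+Cs^{3/2}$$
with joint probability tending to one. For small $s$ the right side is below $\alpha'sb^d/2$. Consequently, whp the set
$$A=E\cap G_n\cap\{n(t-2s^2)\le\mathcal C\le nt\}$$
satisfies $\lambda(A)\ge1/2$. On $A$ we have $W\le\kappa_0^{-n}e^{-n(t-2s^2)}$, so
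$$\operatorname{vol}A\ge\tfrac12(1-4s^2)^nZ\kappa_0^ne^{n(t-2s^2)}. \tag{8}$$

If both $z$ and $\sigma z$ lie in $E$, then $\sigma$ preserves every component, and it sends each crowded index to itself or to a neighbour. There are at most $2^r\prod_{\text{crowded }i}(1+\deg i)\le2^re^{2T}$ such permutations. Therefore
$$\operatorname{vol}\bigcup_\sigma\sigma A\ge n!\,2^{-r}e^{-2T}\operatorname{vol}A.$$
Let $\Lambda_n^+$ be the union of the cells meeting the $R$-neighbourhood of $\Lambda_n$. Every $\sigma A$ lies in $G_n\cap B(y)\cap(\Lambda_n^+)^n$. By (5), (7) and (8), whp
$$\operatorname{vol}\big(G_n\cap B(y)\cap(\Lambda_n^+)^n\big)\ge e^{-Cs^{3/2}n}\operatorname{vol}B(y). \tag{9}$$

**(v) The set $G_n$ is rare.** Let $Q_n$ be the uniform law on $(\Lambda_n^+)^n$. The set $\Lambda_n^+$ consists of $L_n\sim n/(sb^d)$ cells. Let $X_i$ indicate that $z_i$ falls in a cell occupied by an earlier point. Then $\Gamma=\sum_iX_i$, and the conditional mean of $X_i$ given the past is $p_i=(i-1-\sum_{j<i}X_j)/L_n$. On $G_n$, for small $s$ and large $n$,
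$$\sum_ip_i\ge\frac{n(n-1)/2-n\Gamma}{L_n}\ge\alpha''sb^dn/2.$$
For $h>0$, successive conditioning shows that $\exp\{-h\Gamma+(1-e^{-h})\sum_ip_i\}$ has mean at most one. Choose $h$ with $(1-e^{-h})\alpha''>h\alpha'$. Then $Q_n(G_n)\le e^{-csn}$.

For small $s$ and large $n$ we have $L_n>n$, so $Q_n(G_n)>0$. Let $\nu_n=Q_n(\cdot\mid G_n)$. Since $\operatorname{vol}\Lambda_n^+/\operatorname{vol}\Lambda_n\to1$, (9) gives whp
$$\frac{\nu_n(B(y))}{P_0^{\otimes n}(B(y))}\ge e^{(cs-Cs^{3/2}-o(1))n}\ge e^{csn/2} \tag{10}$$
when $s$ is small. Fix such an $s$, small enough also that $1-s^2\ge e^{-cs/4}$.

**(vi) The two models.** Define $\ell$ by $\ell^d=s_*t^{-d/p}/s$, and let the data and $M_0$ be i.i.d. uniform on $[0,\ell]^d$. Dividing all lengths by $\varepsilon_nt^{-1/p}$ gives tolerance $t^{1/p}$ and limiting intensity $s$, as assumed above.

Scale $\nu_n$ back to the original units. For large $n\in\mathcal N$ its points lie in $[-1,\ell+1]^d$. For all other $n$, put $\nu_n=P_0^{\otimes n}$.

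The process $M_1$ is constructed in three steps.

1. Cut $\mathbb Z$ into blocks by a stationary renewal process whose gaps equal $l$ with probability proportional to $l^{-3}$.
2. Fill the blocks independently, using $\nu_l$ for a block of length $l$.
3. Replace each term independently, with probability $s^2$, by a uniform point of $\Lambda'=[\ell+2,\ell+3]^d$.

This is a bounded stationary regenerative process with finite mean cycle length, so it is ergodic.

The number of its first $n$ terms lying in $\Lambda'$ is binomial with parameters $n$ and $s^2$, whereas $P_0(\Lambda')=0$. So the marginals differ, and (B1) holds with the weakly open set $U=\{Q:Q(\Lambda')<s^2/2\}$. Assumptions (B2) and (B3) are immediate.

The indices $1,\dots,n$ form exactly one block with probability $c'n^{-3}$, where $c'>0$. Hence $m_1\ge c'n^{-3}(1-s^2)^n\nu_n$. By (10), $N_1/N_0\ge c'n^{-3}e^{csn/4}$ whp along $\mathcal N$. ∎

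## Appendix C: Proof of Theorem 3(ii) and (iii)

Since $I_k\le J_k$, it suffices to bound $I_k$ from below and $J_k$ from above.

**Part (ii).** Put $R=\mathrm{KL}(P_0\|Q)$. Sanov's theorem and lower semicontinuity of the divergence give $I_k\ge R$.

If $R<\infty$, the ergodic theorem gives $\prod_i(dP_0/dQ)(y_i)\le e^{n(R+\eta)}$ whp, for each $\eta>0$. Suppose that $S_n$ is symmetric and $Q^{\otimes n}(S_n)\le e^{-n(R+2\eta)}$. Its intersection with this symmetric event has $P_0^{\otimes n}$-probability at most $e^{-\eta n}$. Lemma A.1 gives $J_k\le R+2\eta$.

**Part (iii).** Let $R_\theta(P)$ be the supremum in the statement with $P$ in place of $P_0$, and put $R=\inf_\theta R_\theta(P_0)$. We use the theorem of Donsker and Varadhan (1975). For a chain on $[0,1]^d$ with positive continuous transition density $q_\theta$, the empirical measure satisfies the large deviation principle in the weak topology with lower semicontinuous rate $R_\theta$.

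The transition and stationary densities are bounded above and away from zero, uniformly in $\theta$. For any $\eta>0$, the joint densities at sufficiently close parameters differ by a factor at most $Ce^{\eta n}$. A finite cover of $\Theta$ and the large deviation upper bound therefore give $I_k\ge R$. Full support of the prior and the lower bound give, for every weak neighbourhood $U$ of $P_0$,
$$\liminf_n n^{-1}\log m_k\{z:\hat\mu_z\in U\}\ge-R. \tag{11}$$

To bound $J_k$, assume $R<\infty$ and fix $\eta>0$. Partition $[0,1]^d$ into equal dyadic cells so small that:

- each $\log q_\theta$ oscillates by at most $\eta$ on every product of two cells;
- the histogram density of $P_0$ has entropy at most $H+\eta$.

The density of $m_k$ then varies by a factor at most $Ce^{\eta n}$ on each box, that is, on each product of $n$ cells. Let $A_v$ be the set of samples with count vector $v$. Call $v$ *close* if $v/n$ is within $\ell^1$-distance $\zeta$ of the cell probabilities of $P_0$.

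The cells have $P_0$-null boundaries, and there are polynomially many count vectors. So (11) gives, for large $n$, a close $v$ with $m_k(A_v)\ge e^{-n(R+\eta)}$.

For any other close $v'$, each box of $A_v$ can be mapped to a box of $A_{v'}$ by changing at most $\zeta n$ cells. Each change alters the $m_k$-mass by a bounded factor. Each box has at most $e^{O(\zeta\log(1/\zeta))n}$ preimages. Thus, for small $\zeta$ and large $n$, every close $v$ satisfies
$$m_k(A_v)\ge e^{-n(R+2\eta)},\qquad\operatorname{vol}A_v\le e^{n(H+2\eta)}.$$
The second inequality is the entropy bound for multinomial coefficients.

A symmetric set $S_n$ fills the same fraction of every box of $A_v$. Hence
$$m_k(S_n)\ge C^{-1}e^{-\eta n}\,m_k(A_v)\,\frac{\operatorname{vol}(S_n\cap A_v)}{\operatorname{vol}A_v}.$$
If $m_k(S_n)\le e^{-n(R+7\eta)}$, it follows that $\operatorname{vol}(S_n\cap A_v)\le Ce^{n(H-2\eta)}$ for every close $v$. The union of these sets is symmetric and has volume at most $e^{n(H-\eta)}$ for large $n$. The counts of $y$ are close whp, so Lemma A.1 gives $P_0^{(n)}(S_n)\to0$. Thus $J_k\le R+7\eta$ for every $\eta>0$. ∎

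## References

Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34.

Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois.

Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. *J. R. Stat. Soc. B* 81.

Blahut, R. E. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory* 18.

Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* 48.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8.

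Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28.

Frazier, D. T. (2020). Robust and efficient approximate Bayesian computation: a minimum distance approach. arXiv:2006.14126.

Gray, R. M. (2011). *Entropy and Information Theory*, 2nd ed. Springer.

Grazian, C. (2024). Approximate Bayesian computation with statistical distances for model selection. arXiv:2410.21603.

Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* 49.

Koliander, G., Schuhmacher, D. and Hlawatsch, F. (2017). Rate-distortion theory of finite point processes. arXiv:1704.05758.

Legramanti, S., Durante, D. and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. *Ann. Statist.* 53.

Marin, J.-M., Pillai, N. S., Robert, C. P. and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. *J. R. Stat. Soc. B* 76.

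Nguyen, H. D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

Robert, C. P., Cornuet, J.-M., Marin, J.-M. and Pillai, N. S. (2011). Lack of confidence in approximate Bayesian computation model choice. *Proc. Natl. Acad. Sci. USA* 108.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Varshney, L. R. and Goyal, V. K. (2007). Benefiting from disorder: source coding for unordered data. arXiv:0708.2310.
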